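\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{R\'enyi Privacy of Over-the-Air Federated Learning via a Three-Term Convex Combination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the R\'enyi differential privacy (RDP) theorem of Kim, Seo, and Choi for over-the-air federated learning (OTA-FL) with client-driven power balancing. The original proof rests on the subsampling theorem of Wang, Balle, and Kasiviswanathan. We replace that theorem with one identity: after rescaling, the pair of output densities of an iteration is a convex combination of three pairs, each with R\'enyi moment at most one. The proof is self-contained and needs no expansion or case analysis. It covers every participation probability and every real order $\alpha>1$, and it yields a strictly smaller privacy bound. We also show that the sensitivity bound used in the original analysis cannot be dropped in general, but is unnecessary when the participation probability is at most $1/2$.
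\end{abstract}

\section{Introduction}
In federated learning (FL), clients train a common model by sending updates, rather than data, to a parameter server \cite{mcmahan}. Over-the-air FL (OTA-FL) lets them transmit simultaneously, so that the wireless channel adds the updates \cite{yang}. Because the aggregate still carries information about each local dataset, Gaussian noise from the channel or from the clients is used to provide differential privacy (DP) \cite{seif,liu}. Random participation strengthens this protection when the server does not know who has transmitted \cite{mohamed,hasircioglu}, and R\'enyi DP (RDP) \cite{mironov} is a convenient way to accumulate the privacy loss over many iterations.

Along these lines, Kim, Seo, and Choi \cite{kim} proposed client-driven power balancing (\texttt{CDPB}), in which a client sends its update only when its channel gain reaches a threshold. Their privacy theorem \cite[Theorem~1]{kim} states that, for $\alpha\geq2$, a run of $\tau$ iterations achieves $(\alpha,\epsilon_0)$-RDP with
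\begin{align}\label{eq:original}
\epsilon_0=\frac{\tau\log2}{\alpha-1}
+\frac{\tau\alpha}{\alpha-1}\log\left(1+pe^{\frac{(\alpha-1)W^2}{\sigma_q^2}}\right).
\end{align}
Here $p\in[0,1]$ is the participation probability, $\sigma_q^2$ is the effective noise variance, $W$ bounds the norm of an update, and the squared sensitivity is taken to be at most $2W^2$. This theorem is the subject of the present article. The convergence bounds in \cite{kim} are separate results, which we do not revisit.

The proof of \eqref{eq:original} in \cite{kim} starts from \cite[Theorem~9]{wang}, separates two cases, and resums a binomial expansion. Most of the work lies in the cited theorem, whose proof introduces a ternary Pearson--Vajda divergence, establishes a subsampling inequality for it, and converts it back to R\'enyi divergences order by order. Moreover, that theorem is stated for integer orders and samples of fixed size, whereas the clients in \texttt{CDPB} participate independently. Finer analyses of subsampling use a reduction to one dimension \cite{mtz}, Taylor expansion in $p$ \cite{birrell}, conditional optimal transport \cite{schuchardt}, or optimization over Gaussian mixtures \cite{bok}. At the other extreme, a direct use of joint convexity, as in the formalization \cite{sato}, is short but too weak to give \eqref{eq:original}.

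We show that joint convexity suffices once the densities are rescaled. Three earlier results are closest to our argument. First, Steinke \cite{steinke}, in the large-order bound following his Proposition~41, used Jensen's inequality to prove the case of our Lemma~\ref{lem:mixture} in which the second distribution is not a mixture. We need the case where both distributions are mixtures, since the client may transmit under either database. Second, our weights are those of the advanced joint convexity of Balle, Barthe, and Gaboardi \cite[Theorem~2]{balle}, which concerns the hockey-stick divergence. Third, Papini \emph{et al.} \cite[Lemma~4]{papini} bound the R\'enyi divergence between mixtures in terms of free variational parameters, and our identity amounts to an explicit choice of them. What we add is the observation that the weights of \cite{balle} also work for the R\'enyi moment, and that this proves \eqref{eq:original} in a few lines. None of these results is assumed in our proofs.

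\textbf{Contributions.}\quad This article establishes the following.
\begin{itemize}
\item We prove \eqref{eq:original} using only the convexity of $x^\alpha y^{1-\alpha}$, a Gaussian integral, and iterated integration.
\item The same proof extends the range of orders to all real $\alpha>1$, removes the $\log2$ term, and lowers the $1$ inside the logarithm to $1-p$.
\item We show that the norm bound $W$ alone implies \eqref{eq:original} for $p\leq1/2$, and that it does not for $p=1$.
\end{itemize}

\textbf{Organization.}\quad Section~\ref{sec:prelim} fixes the model and derives three standard facts. Section~\ref{sec:rdp} states the privacy guarantees and compares the proof with earlier ones, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:main} proves the main theorem, and Appendix~\ref{app:norm} proves the supplement for $p\leq1/2$.

\section{Preliminaries}\label{sec:prelim}
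\subsection{Over-the-Air Federated Learning (OTA-FL)}
A server trains a model with $K$ clients holding a database $\mathcal{D}=(\mathcal{D}_1,\dots,\mathcal{D}_K)$. In iteration $t=1,\dots,\tau$, client $k$ computes an update $g_{k,t}\in\mathbb{R}^d$ with $\|g_{k,t}\|\leq W$, and sends it if its channel gain $h_{k,t}$ is at least a threshold $h_{th}$. The gains are i.i.d.\ across clients and iterations, so each client belongs to
\begin{align}
\mathcal{K}_t=\{k:h_{k,t}\geq h_{th}\}
\end{align}
independently with some probability $p$. The remaining clients either send artificial noise (\texttt{noisy}) or stay silent (\texttt{idle}). The server receives
\begin{align}\label{eq:model}
y_t=\mathcal{Q}_t(\mathcal{K}_t;\mathcal{D})+q_t,\qquad q_t\sim\mathcal{N}(0,\sigma_q^2I_d).
\end{align}
The query $\mathcal{Q}_t(\mathcal{S};\mathcal{D})$ is the noiseless aggregate of the clients in $\mathcal{S}$, for example the sum or the average of their updates, taken to be zero for $\mathcal{S}=\emptyset$. It may depend on the history $y_{<t}=(y_1,\dots,y_{t-1})$ through the global model, and on a data-independent random seed $\xi_t$ that selects mini-batches. It reads only the datasets of the clients in $\mathcal{S}$. All gains, seeds, and noise vectors are independent.

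Model \eqref{eq:model} is the subsampled Gaussian mechanism analyzed in \cite[Appendix~A]{kim}. As in that analysis, $\sigma_q^2>0$ is a given number, and the two strategies differ only in its value.\footnote{The variance is per coordinate and on the same scale as the query, so any receive scaling must be applied to both. A noise level that changes with the participation of the protected client could itself reveal that participation. This effect is outside both the proof in \cite{kim} and ours.}

\subsection{R\'enyi Differential Privacy}
The server is honest but curious. It observes $(y_1,\dots,y_\tau)$ but not the sets $\mathcal{K}_t$. Two databases are \emph{adjacent} if they differ only in the dataset of one client, in any number of its entries.

Fix a real order $\alpha>1$. For positive measurable functions $u$ and $v$, which need not integrate to one, define the \emph{R\'enyi moment}
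\begin{align}
H(u,v)=\int u(y)^\alpha v(y)^{1-\alpha}\,dy.
\end{align}

\begin{definition}
\emph{(RDP \cite{mironov})} OTA-FL achieves $(\alpha,\epsilon)$-RDP if $\frac{1}{\alpha-1}\log H(f,f')\leq\epsilon$ whenever $f$ and $f'$ are the densities of $(y_1,\dots,y_\tau)$ under two adjacent databases.
\end{definition}

\begin{definition}
\emph{(Sensitivity)} The queries have sensitivity at most $\Delta$ if
\begin{align}
\|\mathcal{Q}_t(\mathcal{S}\cup\{k\};\mathcal{D})-\mathcal{Q}_t(\mathcal{S};\mathcal{D})\|&\leq\Delta,\label{eq:drop}\\
\|\mathcal{Q}_t(\mathcal{S}\cup\{k\};\mathcal{D})-\mathcal{Q}_t(\mathcal{S}\cup\{k\};\mathcal{D}')\|&\leq\Delta\label{eq:replace}
\end{align}
for every iteration, history, and seed, all $\mathcal{S}$ and $k\notin\mathcal{S}$, and all $\mathcal{D},\mathcal{D}'$ that agree outside client $k$.
\end{definition}

For the sum and the average, \eqref{eq:drop} holds with $\Delta=W$. The analysis in \cite{kim} uses \eqref{eq:replace} with $\Delta^2=2W^2$, which we discuss in Section~\ref{sec:sensitivity}.

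We need three standard facts (see \cite{mironov,vanerven}), and include their derivations.

\begin{remark}\label{rem:convex}
\emph{(Joint Convexity)} The function $y(x/y)^\alpha$ is convex on $(0,\infty)^2$, being the perspective of the convex function $x^\alpha$. Applying Jensen's inequality pointwise and integrating gives $H(\mathbf{E}u,\mathbf{E}v)\leq\mathbf{E}H(u,v)$ for any random pair $(u,v)$ with finite pointwise means.
\end{remark}

\begin{remark}\label{rem:gauss}
\emph{(Gaussian Moment)} Let $\varphi_a$ be the density of $\mathcal{N}(a,\sigma_q^2I_d)$. Completing the square gives
\begin{align}
\varphi_a^\alpha\varphi_b^{1-\alpha}
=e^{\frac{\alpha(\alpha-1)\|a-b\|^2}{2\sigma_q^2}}\,\varphi_{\alpha a+(1-\alpha)b},
\end{align}
so $H(\varphi_a,\varphi_b)$ equals the exponential factor.
\end{remark}

\begin{remark}\label{rem:compose}
\emph{(Composition)} Let $f_t$ and $f_t'$ be the conditional densities of $y_t$ given $y_{<t}$, so that $f=\prod_tf_t$ and $f'=\prod_tf_t'$. If $H(f_t,f_t')\leq C$ for every $t$ and every history, then integrating out $y_\tau,\dots,y_1$ in this order gives $H(f,f')\leq C^\tau$.
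\end{remark}

\section{Privacy Analysis for Over-the-Air Federated Learning}\label{sec:rdp}
\subsection{RDP of the \emph{\texttt{noisy}} and \emph{\texttt{idle}} Strategies}
Both strategies are instances of \eqref{eq:model}, so one statement covers them.

\begin{theorem}\label{thm:main}
Let $\alpha>1$ and $0\leq p\leq1$, and suppose that the queries have sensitivity at most $\Delta$. Then $\tau$ iterations of OTA-FL achieve $(\alpha,\epsilon)$-RDP with
\begin{align}\label{eq:main}
\epsilon=\frac{\tau\alpha}{\alpha-1}\log\left(1-p+pe^{\frac{(\alpha-1)\Delta^2}{2\sigma_q^2}}\right).
\end{align}
In particular, for $\Delta^2=2W^2$ we have $\epsilon\leq\epsilon_0-\frac{\tau\log2}{\alpha-1}$, so the guarantee \eqref{eq:original} holds.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The bound \eqref{eq:main} vanishes as $p\to0$ or $\sigma_q^2\to\infty$, whereas $\epsilon_0$ never falls below $\frac{\tau\log2}{\alpha-1}$. At $p=1$ it equals $\tau\alpha\Delta^2/(2\sigma_q^2)$, the exact value for $\tau$ Gaussian mechanisms. For example, with $\alpha=2$, $p=1/2$, $\Delta^2=2W^2$, and $W^2/\sigma_q^2=0.1$, the cost per iteration is about $1.57$ by \eqref{eq:original} and about $0.10$ by \eqref{eq:main}.

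\subsection{Role of the Sensitivity Bound}\label{sec:sensitivity}
In \cite[Appendix~A]{kim}, the value $\Delta^2=2W^2$ is deduced from the norm bound by omitting the cross term in $\|g-g'\|^2$. This is valid when $\langle g,g'\rangle\geq0$, which includes the case where the adjacent database sets the update to zero. For arbitrary updates it has to be a hypothesis, as the next example shows.

\begin{remark}\label{rem:example}
\emph{(Opposite Updates)} Take $K=\tau=p=1$, $\alpha=2$, and $\sigma_q=W$, and let two databases produce the updates $g$ and $-g$ with $\|g\|=W$. By Remark~\ref{rem:gauss}, the R\'enyi divergence is $4$, while $\epsilon_0=\log2+2\log(1+e)<3.33$.
\end{remark}

Under the norm bound alone, Theorem~\ref{thm:main} applies for every $p$ with $\Delta=2W$. When $p\leq1/2$, a different convex combination recovers the exponent in \eqref{eq:original} without assuming \eqref{eq:replace}.

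\begin{theorem}\label{thm:norm}
Let $\alpha>1$ and $0\leq p\leq1/2$, and suppose only that the left-hand side of \eqref{eq:drop} is always at most $W$. Then $\tau$ iterations of OTA-FL achieve $(\alpha,\epsilon)$-RDP, where $\epsilon$ is given by \eqref{eq:main} with $\Delta^2=2W^2$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:norm}.
\end{IEEEproof}

\subsection{Comparison with Earlier Arguments}
Write $M=e^{(\alpha-1)\Delta^2/(2\sigma_q^2)}$. In terms of the moment of one iteration, \eqref{eq:original} asserts the bound $2(1+pM)^\alpha$. Conditioning on whether the client participates, which is the direct use of convexity, gives only $1-p+pM^\alpha$. The difficulty is therefore to obtain the coefficient $p^\alpha$ in front of $M^\alpha$. In \cite{wang}, this is done for each term of a binomial expansion, and \cite{kim} then sums the terms again. In our proof, convexity is applied to rescaled densities, and the power $\alpha$ appears when the scaling is undone.

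The expansions in \cite{wang,mtz,birrell} carry additional information, namely that the privacy loss is of order $p^2$ as $p\to0$. Neither \eqref{eq:original} nor \eqref{eq:main} captures this, and those bounds remain preferable for numerical accounting at very small $p$.

\section{Conclusion}\label{sec:conclusion}
We proved the RDP guarantee of \texttt{CDPB} from one convex combination, without using a subsampling theorem. The argument applies to the \texttt{noisy} and \texttt{idle} strategies at every real order and improves the original bound. We also showed that the sensitivity hypothesis is needed at full participation and can be removed for $p\leq1/2$.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
In the following lemma, $r$ stands for the output density when the protected client does not participate, and $u$ and $v$ for the densities under the two databases when it does.

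\begin{lemma}\label{lem:mixture}
Let $r,u,v$ be positive probability densities with $H(u,r)\leq M^\alpha$ and $H(u,v)\leq M^\alpha$, where $M\geq1$. For $0\leq p\leq1$, put $U=(1-p)r+pu$ and $V=(1-p)r+pv$. Then $H(U,V)\leq c^\alpha$, where $c=1-p+pM$.
\end{lemma}
\begin{IEEEproof}
Let $w=(1-p)/c$. Then $0\leq w\leq1-p$ and $(1-w)/M=p/c$, so
\begin{align}\label{eq:identity}
\begin{bmatrix}U/c\\V\end{bmatrix}
=w\begin{bmatrix}r\\r\end{bmatrix}
+(1-p-w)\begin{bmatrix}u/M\\r\end{bmatrix}
+p\begin{bmatrix}u/M\\v\end{bmatrix}
\end{align}
is a convex combination. Each of the three pairs on the right has $H\leq1$. By Remark~\ref{rem:convex}, $c^{-\alpha}H(U,V)=H(U/c,V)\leq1$.
\end{IEEEproof}

Now let $\mathcal{D}$ and $\mathcal{D}'$ differ at client $k$, and fix an iteration $t$ and a history $y_{<t}$. Condition on $\mathcal{S}=\mathcal{K}_t\setminus\{k\}$ and $\xi_t$. Let $r$, $u$, and $v$ be the Gaussian densities with covariance $\sigma_q^2I_d$ and respective means
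\begin{align*}
\mathcal{Q}_t(\mathcal{S};\mathcal{D}),\quad
\mathcal{Q}_t(\mathcal{S}\cup\{k\};\mathcal{D}),\quad
\mathcal{Q}_t(\mathcal{S}\cup\{k\};\mathcal{D}').
\end{align*}
Client $k$ still participates with probability $p$, and $\mathcal{Q}_t(\mathcal{S};\mathcal{D})=\mathcal{Q}_t(\mathcal{S};\mathcal{D}')$. Hence $y_t$ has conditional density $U$ under $\mathcal{D}$ and $V$ under $\mathcal{D}'$. By \eqref{eq:drop}, \eqref{eq:replace}, and Remark~\ref{rem:gauss}, Lemma~\ref{lem:mixture} applies with $M=e^{(\alpha-1)\Delta^2/(2\sigma_q^2)}$.

The pair $(\mathcal{S},\xi_t)$ is independent of the history and has the same law under both databases. Averaging over it with Remark~\ref{rem:convex} gives
\begin{align}\label{eq:average}
H(f_t,f_t')=H(\mathbf{E}U,\mathbf{E}V)\leq c^\alpha.
\end{align}
By Remark~\ref{rem:compose}, $H(f,f')\leq c^{\tau\alpha}$. Taking logarithms and dividing by $\alpha-1$ proves \eqref{eq:main}. \hfill\IEEEQED

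\section{Proof of Theorem \ref{thm:norm}}\label{app:norm}
Keep $r,u,v,U,V$ from Appendix~\ref{app:main}, and now set
\begin{align}
x=e^{\frac{(\alpha-1)W^2}{2\sigma_q^2}},\qquad c=1-p+px^2,\qquad w=\frac{px}{c}.
\end{align}
The hypothesis, applied to $\mathcal{D}$ and to $\mathcal{D}'$, and Remark~\ref{rem:gauss} give $H(u/x,r)\leq1$ and $H(r/x,v)\leq1$. Since $p\leq1/2$, we have $c\geq p(1+x^2)\geq2px$, and therefore $w\leq1/2\leq1-p$. By Remark~\ref{rem:convex}, the convex combination
\begin{align}
\begin{bmatrix}Z\\V\end{bmatrix}
=(1-p-w)\begin{bmatrix}r\\r\end{bmatrix}
+w\begin{bmatrix}u/x\\r\end{bmatrix}
+p\begin{bmatrix}r/x\\v\end{bmatrix}
\end{align}
defines a function $Z$ with $H(Z,V)\leq1$. Furthermore,
\begin{align}
cZ-U&=\left[c\left(1-p+\frac{p}{x}\right)-(1-p+px)\right]r\nonumber\\
&=p(1-p)\frac{(x-1)^2(x+1)}{x}\,r\geq0.
\end{align}
As $H$ is nondecreasing in its first argument, $H(U,V)\leq c^\alpha H(Z,V)\leq c^\alpha$. Averaging as in \eqref{eq:average} and applying Remark~\ref{rem:compose} gives $H(f,f')\leq c^{\tau\alpha}$, as required. \hfill\IEEEQED

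\end{document}
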